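# A SHORT PROOF OF THE CONVEXITY OF QoS REGIONS FOR LOG-CONVEX INTERFERENCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boche, Schubert, Stańczak and Wiczanowski studied the quality-of-service (QoS) region of an axiomatic interference model with receiver noise. Their main result assumes that the SINR targets are log-convex in the QoS and that the interference is log-convex in the logarithmic powers. It states that the feasibility indicator, each optimal power and the minimum total power are then log-convex, so the achievable regions are convex. We prove this result, together with the feasibility criterion and the existence of the optimal powers, from one interpolation inequality and one componentwise infimum. The proof needs no power control iteration, no noise-free limit and no continuity axiom. The individual devices are classical, and the saving lies in the proof of the complete statement.

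## 1. INTRODUCTION

Users who share a wireless channel cannot choose their QoS independently, because the power spent on one link disturbs the others. The possible trade-offs form the achievable region. If this region is convex, then every average of two operating points can be realized by a single power allocation.

For linear interference, such convexity results are tied to the log-convexity of the Perron root [2, 3] and were obtained in [4, 5]. They were extended to an axiomatic model in [1], and the theory was developed further in [6]. The argument of [1] takes the optimal powers from Yates' convergence theorem [7], characterizes feasibility through a noise-free limit, and treats the indicator and the powers by separate interpolations.

In this paper we remove the first two tools and merge the interpolations. Theorems 1 and 2 below contain Theorems 1–4 of [1], and Theorem 3 covers the remaining one. No cited result is used in the proofs, which follow the conclusions.

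The notation is as follows. Inequalities, products, quotients and infima of vectors are taken componentwise. For an arbitrary fixed $\lambda\in(0,1)$ and nonnegative numbers or vectors $a,b$, we write
$$a\,\#\,b:=a^{1-\lambda}b^{\lambda}.$$
This mean is nondecreasing in both arguments, and $(aa')\#(bb')=(a\#b)(a'\#b')$. A function $F\ge0$ is *log-convex* if $F((1-\lambda)u+\lambda v)\le F(u)\#F(v)$ for all $u,v,\lambda$.

**Interference Model.** There are $K$ users with powers $\mathbf p\in\mathbb R_+^K$, and the noise power is $\sigma^2$. User $k$ has the signal-to-interference-plus-noise ratio $\mathrm{SINR}_k=p_k/\mathcal I_k(\mathbf p,\sigma^2)$.

**Definition 1.** The axioms of [1] for $\mathcal I_k:\mathbb R_+^{K+1}\to\mathbb R_+$ are:

- A1: $\mathcal I_k$ is continuous.
- A2: $\mathcal I_k(\mu\mathbf p,\mu\sigma^2)=\mu\,\mathcal I_k(\mathbf p,\sigma^2)$ for $\mu>0$.
- A3: $\mathcal I_k$ is nondecreasing in $\mathbf p$.
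- A4: $\mathcal I_k$ is strictly increasing in $\sigma^2$.

An example is $\sum_l\Psi_{kl}p_l+\sigma^2$ with gains $\Psi_{kl}\ge0$. We assume only A2–A4, fix $\sigma^2>0$, and collect the values $I_k(\mathbf p):=\mathcal I_k(\mathbf p,\sigma^2)$ in a vector $\mathbf I(\mathbf p)$. Since $I_k(\mu\mathbf p)=\mu\,\mathcal I_k(\mathbf p,\sigma^2/\mu)$ by A2, axiom A4 gives
$$0\le\mathbf I(\mu\mathbf p)<\mu\,\mathbf I(\mathbf p),\qquad \mu>1. \tag{1}$$
This is the scalability property of [7]. In particular, $\mathbf I(\mathbf p)>0$ for every $\mathbf p\ge0$.

## 2. QoS ACHIEVABLE REGION

Let the QoS values range over an interval $D$, and let $\gamma(Q)>0$ be the SINR required for the value $Q$. A vector $\mathbf Q\in D^K$ then prescribes the targets $\gamma(\mathbf Q):=[\gamma(Q_1),\dots,\gamma(Q_K)]^T$. We say that $\mathbf p>0$ *supports* a target vector $\mathbf x>0$ if
$$\mathbf x\,\mathbf I(\mathbf p)\le\mathbf p .$$
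The point $\mathbf Q$ is *feasible* if some $\mathbf p$ supports $\gamma(\mathbf Q)$. The feasible points form the region $\mathcal Q$. The feasibility indicator and the minimum total power are
$$C_\gamma(\mathbf Q)=\inf_{\mathbf p>0}\,\max_k\frac{\gamma(Q_k)I_k(\mathbf p)}{p_k}=\inf\{t>0:\text{ some }\mathbf p\text{ supports }\gamma(\mathbf Q)/t\}, \tag{2}$$
$$P_{\min}(\mathbf Q)=\inf\Big\{\sum_kp_k:\ \mathbf p\text{ supports }\gamma(\mathbf Q)\Big\}. \tag{3}$$

**Theorem 1.** *Assume A2–A4 and $\sigma^2>0$.*

*(a) $\mathbf Q$ is feasible if and only if $C_\gamma(\mathbf Q)<1$.*

*(b) For feasible $\mathbf Q$, there is a componentwise least vector $\mathbf p^{\rm opt}(\mathbf Q)$ supporting $\gamma(\mathbf Q)$. It is therefore the unique optimizer of (3).*

*(c) This vector is the unique solution of $\mathbf p=\gamma(\mathbf Q)\,\mathbf I(\mathbf p)$.*

By (b), the regions achievable with a total power budget $P_{\max}$ and with individual budgets $\hat{\mathbf p}$ are
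$$\mathcal Q(P_{\max})=\{\mathbf Q\in\mathcal Q:P_{\min}(\mathbf Q)\le P_{\max}\},\qquad \mathcal Q(\hat{\mathbf p})=\{\mathbf Q\in\mathcal Q:\mathbf p^{\rm opt}(\mathbf Q)\le\hat{\mathbf p}\}. \tag{4}$$

Part (a) is Theorem 1 of [1]. The proof there passes to the noise-free limit, as does the related spectral criterion in [8]. For the indicator (2), it suffices to double the powers. Parts (b) and (c) go back to Yates [7], who constructs the optimizer by iteration. We obtain it in one step with the infimum argument from the Knaster–Tarski theorem [9]. The scaling argument for uniqueness in (c) is Yates'.

## 3. GEOMETRICAL PROPERTIES UNDER LOG-CONVEXITY

We now add the two assumptions of [1, Section 3]: $\gamma$ is log-convex on $D$, and each $I_k(e^{\mathbf s})$ is log-convex in $\mathbf s\in\mathbb R^K$. Written out, with $\mathbf Q_\lambda:=(1-\lambda)\mathbf Q_0+\lambda\mathbf Q_1$, they are
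$$\gamma(\mathbf Q_\lambda)\le\gamma(\mathbf Q_0)\,\#\,\gamma(\mathbf Q_1),\qquad \mathbf I(\mathbf p\#\mathbf q)\le\mathbf I(\mathbf p)\,\#\,\mathbf I(\mathbf q) \tag{5}$$
for all $\mathbf Q_0,\mathbf Q_1\in D^K$, $\mathbf p,\mathbf q>0$ and $\lambda\in(0,1)$.

**Theorem 2.** *Assume A2–A4, $\sigma^2>0$ and (5). Then:*

*(a) $C_\gamma$ is log-convex on $D^K$.*

*(b) $\mathcal Q$ is convex, and each $p_k^{\rm opt}$ is log-convex on $\mathcal Q$.*

*(c) $P_{\min}$ is log-convex on $\mathcal Q$.*

*Consequently, both regions in (4) are convex.*

The three parts give Theorems 2, 3 and 4 of [1]. Interpolation by geometric means is a standard idea, used in [3] and in [1] itself. The shortest earlier route to (a) that we know is the partial minimization rule of convex analysis [10, Section 3.2.5], [11, Section 2.1]. For (a) taken alone, our proof amounts to that rule, and we claim no improvement on it.

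The gain concerns the complete result. Partial minimization does not identify the region with $\{C_\gamma<1\}$, nor does it show that one vector minimizes all powers at once. These are the steps for which [1] uses the noise-free limit and Yates' theorem, and each takes one inequality here. In the linear case, the analogue of (b) is derived in [11, Section 2.4] from a Neumann series or with a Perron eigenvector. Neither is needed below.

The least-element property also closes a gap in the sketch of [1, Theorem 3]. That sketch applies the interference bound in (5) at $\mathbf p^{\rm opt}(\mathbf Q_\lambda)$, although the hypothesis provides it only at the geometric mean of the two endpoint optimizers.

The same argument yields the strict convexity under a total power budget that is stated in [1].

**Corollary 1.** *Under the assumptions of Theorem 2, let $\gamma$ be injective and continuous. Then $P_{\min}$ is strictly convex. For distinct $\mathbf Q_0,\mathbf Q_1\in\mathcal Q(P_{\max})$, the point $\mathbf Q_\lambda$ is interior to $\mathcal Q(P_{\max})$ relative to $D^K$.*

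Three other strictness remarks appear without proof in [1, Section 3]. We do not include them, because they fail under A1–A4 and (5) alone:

1. *$\mathcal Q$ need not be strictly convex.* Let $I_1=p_2+\sigma^2$, $I_2=p_1+\sigma^2$ and $\gamma_k=\gamma(Q_k)$. The two ratios in (2) have product at least $\gamma_1\gamma_2$, and both tend to $\sqrt{\gamma_1\gamma_2}$ for $p_k=\mu\sqrt{\gamma_k}$, $\mu\to\infty$. Thus $C_\gamma=\sqrt{\gamma_1\gamma_2}$. For $\gamma(Q)=e^Q$, the region is a half-plane.
2. *Strict log-convexity of $\gamma$ need not pass to $C_\gamma$.* Take $\gamma(Q)=1/Q$ on $(0,\infty)$ and add a third user with $I_3=\sigma^2$. Then $C_\gamma$ does not depend on $Q_3$.
3. *Strict log-convexity of the $I_k(e^{\mathbf s})$ need not pass to $C_\gamma$.* For $\gamma(Q)=e^Q$, we always have $C_\gamma(\mathbf Q+\tau\mathbf 1)=e^\tau C_\gamma(\mathbf Q)$. This includes the strictly log-convex choice $I_k(e^{\mathbf s})=\sum_le^{s_l}+\sigma^2$.

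Conditions for strict convexity of the region were later given in [12].

## 4. WEIGHTED QoS OPTIMIZATION

An operating point can be selected by minimizing a weighted cost. Given a nondecreasing $g:(0,\infty)\to\mathbb R$ and weights $\alpha_k\ge0$, not all zero, consider
$$\min_{\mathbf s\in\mathbb R^K}\ \sum_k\alpha_k\,g\big(I_k(e^{\mathbf s})/e^{s_k}\big)\quad\text{s.t.}\quad\sum_ke^{s_k}\le P_{\max}. \tag{6}$$

**Theorem 3.** *Problem (6) is convex for every $P_{\max}>0$ and every model with A2–A4 and log-convex $I_k(e^{\mathbf s})$ if and only if $h(u):=g(e^u)$ is convex on $\mathbb R$.*

This is Theorem 5 of [1], quoted there from [13], with the quantifiers made explicit. They matter for the "only if" part, since a single instance may involve only part of the domain of $g$. We include the standard composition proof for completeness.

## 5. CONCLUSIONS

Under the log-convexity assumptions (5), the convexity theory of [1] rests on two facts. The geometric mean of two supporting vectors supports the intermediate targets, and the infimum of all supporting vectors is again a supporting vector. The noise enters only through (1). Theorems 1 and 2 therefore hold with the same proofs for Yates' standard interference functions, provided that (5) is assumed in Theorem 2.

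## Proofs

**Thm. 1.** Write $\mathbf x=\gamma(\mathbf Q)$.

(a) If $C_\gamma(\mathbf Q)<1$, then some $\mathbf p$ supports $\mathbf x$ by (2). Conversely, if $\mathbf p$ supports $\mathbf x$, then (1) gives
$$\mathbf x\,\mathbf I(2\mathbf p)<2\,\mathbf x\,\mathbf I(\mathbf p)\le2\mathbf p,$$
so $C_\gamma(\mathbf Q)<1$.¹

(b) Let $\mathbf m\ge0$ be the infimum of all vectors supporting $\mathbf x$. For each such vector $\mathbf p$, axiom A3 gives
$$\mathbf x\,\mathbf I(\mathbf m)\le\mathbf x\,\mathbf I(\mathbf p)\le\mathbf p .$$
Hence $0<\mathbf x\,\mathbf I(\mathbf m)\le\mathbf m$, so $\mathbf m$ itself supports $\mathbf x$.

(c) This part is not needed for Theorem 2. Put $\mathbf m'=\mathbf x\,\mathbf I(\mathbf m)\le\mathbf m$. By A3, $\mathbf x\,\mathbf I(\mathbf m')\le\mathbf m'$, so $\mathbf m'=\mathbf m$ by (b). Any other solution $\mathbf p$ supports $\mathbf x$, so $\mu:=\max_kp_k/m_k>1$. Then A3 and (1) give $\mathbf p=\mathbf x\,\mathbf I(\mathbf p)\le\mathbf x\,\mathbf I(\mu\mathbf m)<\mu\mathbf m$, contradicting the choice of $\mu$. ∎

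¹ If zero targets and zero powers are also admitted, (a) remains true under A1. Replace $2\mathbf p$ by $2\mathbf p+\epsilon\mathbf 1$ with a small $\epsilon>0$.

**Thm. 2.** Let $\mathbf p$ support $\gamma(\mathbf Q_0)/t_0$ and let $\mathbf q$ support $\gamma(\mathbf Q_1)/t_1$. Multiplying the two inequalities (5) gives
$$\gamma(\mathbf Q_\lambda)\,\mathbf I(\mathbf p\#\mathbf q)\ \le\ \big(\gamma(\mathbf Q_0)\mathbf I(\mathbf p)\big)\,\#\,\big(\gamma(\mathbf Q_1)\mathbf I(\mathbf q)\big)\ \le\ (t_0\#t_1)\,(\mathbf p\#\mathbf q). \tag{7}$$

(a) By (2) and (7), $C_\gamma(\mathbf Q_\lambda)\le t_0\#t_1$. Take the infimum over the admissible $t_0$ and $t_1$.

(b) For feasible $\mathbf Q_0,\mathbf Q_1$, choose $t_0=t_1=1$, $\mathbf p=\mathbf p^{\rm opt}(\mathbf Q_0)$ and $\mathbf q=\mathbf p^{\rm opt}(\mathbf Q_1)$. By (7), $\mathbf p\#\mathbf q$ supports $\gamma(\mathbf Q_\lambda)$. Thus $\mathbf Q_\lambda$ is feasible, and its least supporting vector satisfies
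$$\mathbf p^{\rm opt}(\mathbf Q_\lambda)\le\mathbf p\#\mathbf q. \tag{8}$$

(c) Let $P_i=P_{\min}(\mathbf Q_i)$. By (8) and the inequality $a\#b\le(1-\lambda)a+\lambda b$,
$$\frac{P_{\min}(\mathbf Q_\lambda)}{P_0\#P_1}\le\sum_k\frac{p_k}{P_0}\,\#\,\frac{q_k}{P_1}\le(1-\lambda)+\lambda=1 .$$

The regions (4) are intersections of sublevel sets of log-convex functions, so they are convex. ∎

**Cor. 1.** Let $\mathbf Q_0\ne\mathbf Q_1$ be feasible, with optimizers $\mathbf p,\mathbf q$. By Theorem 1(c), $\mathbf p/\mathbf I(\mathbf p)=\gamma(\mathbf Q_0)\ne\gamma(\mathbf Q_1)=\mathbf q/\mathbf I(\mathbf q)$, so $\mathbf p\ne\mathbf q$. Since $a\#b<(1-\lambda)a+\lambda b$ for $a\ne b$, summing (8) gives $P_{\min}(\mathbf Q_\lambda)<(1-\lambda)P_0+\lambda P_1$.

If $P_0,P_1\le P_{\max}$, then $\mu:=P_{\max}/P_{\min}(\mathbf Q_\lambda)>1$. The vector $\mu\,\mathbf p^{\rm opt}(\mathbf Q_\lambda)$ meets the budget, and by (1) it supports $\gamma(\mathbf Q_\lambda)$ with strict inequality in every component. As $\gamma$ is continuous, it supports $\gamma(\mathbf Q)$ for all $\mathbf Q\in D^K$ near $\mathbf Q_\lambda$. ∎

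**Thm. 3.** The constraint set is convex, and the $k$th cost term is $\alpha_k\,h(\log I_k(e^{\mathbf s})-s_k)$. If $h$ is convex, this is a nondecreasing convex function of a convex function, and hence convex.

Conversely, take $I_l\equiv\sigma^2$ for all $l$ and vary a single $s_k$ with $\alpha_k>0$. The cost is $\alpha_k\,h(\log\sigma^2-s_k)$ plus a constant. Every bounded interval of values $s_k$ is admissible once $P_{\max}$ is large enough, so $h$ is convex on $\mathbb R$. ∎
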